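# On a Sharper Extinction Threshold for a Discrete-Time Networked SIV Epidemic Model with Polar Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Ishii coupled a networked susceptible-infected-vigilant (SIV) model with polar opinion dynamics, and stated that its healthy state is globally asymptotically stable when a spectral radius $R_o^V$ is at most one. They left open whether the extinction region is larger, and whether stable healthy and endemic equilibria can coexist. We show that both can happen. For continuous opinion-dependent rates, we introduce a nonlinear reproduction number $R^\sharp$ and prove that $R^\sharp\le1$ implies global stability unless a consensus-endemic equilibrium exists. When the rates of gaining and losing vigilance sum to at most one, this contains the earlier criterion and can admit infection rates larger by an arbitrary factor. Without a bound on that sum, the earlier statement is false. Our condition is also necessary for global stability under all choices of the weights that opinions give to prevalence, provided that vigilance is fast enough relative to the disease and the communities share their least protective opinions.

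## I. Introduction

Threshold theorems are central to the study of epidemics on networks. In the susceptible-infected-susceptible (SIS) model, one eigenvalue decides whether the disease disappears, in continuous time [2] and in discrete time [3]. Models with temporary protection, such as the SIV family [4] and the network SIRS model [5], are harder because they do not in general preserve the ordering of states.

Opinions add a second difficulty, since the transition rates then move with the state. The usual remedy is to freeze the rates at their extreme values. This gives sufficient conditions for extinction in SIS-opinion models [6] and in adoption-opinion models [7]. For an SIS model in which concern always increases protection, Xu, Masada and Ishii [8] showed that the resulting condition is also necessary. Samadi et al. [9] gave a sufficient condition for an SIS-opinion model with higher-order contacts, and found bistability on a synchronous invariant set.

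The closest work is that of Xu and Ishii [1], who coupled the SIV model with the polar opinion dynamics of [10]. They allow the rates to depend on opinions in an arbitrary way. This generality is useful, because strong fear can produce fatalism instead of protection [11]. Their main theorem asserts global stability of the healthy state when $R_o^V\le1$, where $R_o^V$ assigns to each community its least protective opinion. However, a high opinion can be sustained only by a high prevalence, and a high prevalence depletes the susceptible population. The number $R_o^V$ uses neither fact.

This paper uses both, and makes three contributions for continuous rates.

First, we define a nonlinear reproduction number $R^\sharp$ and prove global stability when $R^\sharp\le1$ and there is no consensus-endemic equilibrium (Theorem 1). If the two vigilance rates sum to at most one, this includes the criterion of [1]. If also no community has permanent vigilance, then $R^\sharp<R_o^V$ whenever $R_o^V$ exceeds the linearized reproduction number (Proposition 1).

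Second, we prove that the new condition is necessary and sufficient for global stability under all prevalence weights, for networks that are *damped* and *aligned* in the sense of Definitions 1 and 3 (Theorem 2). This class allows arbitrary strongly connected graphs, heterogeneous communities and non-monotone responses. For protective responses, and for identical damped communities, we obtain the exact threshold for each fixed social layer (Corollary 1).

Third, we exhibit coexisting stable healthy and endemic equilibria. We also give a counterexample to [1, Theorem 1] in which the two rates can sum to more than one.

Section II recalls the model, Section III contains the analysis, Section IV gives the examples, and Section V concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-one vector, and $\|\cdot\|$ for the maximum norm. Vector inequalities, including strict ones, are componentwise. A superscript $+$ denotes the value at the next time step.

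We use the following facts about a nonnegative matrix $M$ [12, Ch. 8]. Its spectral radius $\rho(M)$ is nondecreasing in the entries and has nonnegative left and right eigenvectors, which are positive if $M$ is irreducible. If $Mq\ge rq$ with $0\ne q\ge0$, then $\rho(M)\ge r$. If $Mq<q$ with $q>0$, then $\rho(M)<1$.

## II. Modelling and Problem Formulation

### A. Epidemic Dynamics

Community $i\in[n]$ has a susceptible fraction $s_i$, an infected fraction $x_i$, a vigilant fraction $1-s_i-x_i$, and an opinion $o_i\in[0,1]$. The epidemic equations of [1] are

$$s_i^+=s_i+\gamma_i(o_i)(1-s_i-x_i)-\theta_i(o_i)s_i-s_i(Bx)_i,\tag{1}$$

$$x_i^+=(1-\delta_i)x_i+s_i(Bx)_i.\tag{2}$$

Here $B=[\beta_{ij}]$ contains the infection rates and $\delta_i$ is the recovery rate. The functions $\theta_i$ and $\gamma_i$ are the rates of gaining and losing vigilance. We put $\Delta=\operatorname{diag}(\delta_i)$ and $b_i=\sum_j\beta_{ij}$.

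### B. Opinion Dynamics

The polar opinion update of [1] can be written as

$$o_i^+=\phi_ix_i+(1-\phi_i)\big[o_i^2+(1-o_i)(Wo)_i\big].\tag{3}$$

The influence matrix $W=[w_{ij}]$ is row stochastic, and $\phi_i\in(0,1)$ is the weight given to the local prevalence. The bracket is a convex combination of $o_i$ and $(Wo)_i$. We put $L=I-W$ and $\Phi=\operatorname{diag}(\phi_i)$, and call $(W,\Phi)$ the *social layer*.

### C. Problem Statement

Let $\psi_i=\theta_i/(\theta_i+\gamma_i)$ and $s_i^*=1-\psi_i(0)$. In the coordinates $z=(s,x,o)$, the *healthy state* is $z^*=(s^*,0,0)$. For $v\in\mathbb R^n$, let $M(v)=I-\Delta+\operatorname{diag}(v)B$, and define

$$R^{\rm loc}=\rho(M(s^*)),\qquad R_o^V=\rho\Big(M\big((1-\min_{[0,1]}\psi_i)_{i\in[n]}\big)\Big).$$

The first number comes from linearizing (2) at $z^*$. The second is that of [1]. There the minimum is over the range of the opinions, which is $[0,1]$ when all initial states are allowed.

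Clearly $R^{\rm loc}\le R_o^V$. Our aim is to decide when $z^*$ is globally asymptotically stable (GAS), in particular when $R^{\rm loc}\le1<R_o^V$.

## III. Analysis of the SIV-Opinion Model

### A. Well-Posedness

The following assumptions hold throughout.

**Assumption 1.** The nonnegative matrices $B$ and $W$ are irreducible.

**Assumption 2.** For each $i$, we have $\delta_i,b_i\in(0,1)$. The functions $\theta_i,\gamma_i:[0,1]\to[0,1]$ are continuous and satisfy $b_i+\theta_i\le1$ and $\theta_i+\gamma_i>0$.

These are the assumptions of [1], with continuity made explicit and the endpoint values of $\delta_i$ and $b_i$ excluded. By [1, Proposition 1], equations (1)–(3) define a map $T$ of the compact set

$$\Omega=\{(s,x,o):\ s,x\ge0,\ s+x\le\mathbf 1,\ o\in[0,1]^n\}$$

into itself. This map is continuous, and stability is understood relative to $\Omega$. We use the additional condition

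$$\theta_i(u)+\gamma_i(u)\le1\quad\text{for all }u\in[0,1]\tag{4}$$

only where it is stated.

### B. Equilibria of the Coupled Model

Define

$$E_i(\xi,u)=\frac{\gamma_i(u)-(\gamma_i(u)+\delta_i)\xi}{\gamma_i(u)+\theta_i(u)}.$$

Equations (1) and (2) are at rest exactly when $s_i=E_i(x_i,o_i)$ and

$$\delta_ix_i=E_i(x_i,o_i)(Bx)_i\quad\text{for all }i.\tag{5}$$

Every solution $x\ge0$ of (5) gives admissible fractions. Indeed, $s_i\ge0$ follows from (5) if $x_i>0$, and from the formula for $E_i$ otherwise. Moreover, $\gamma_i(1-s_i-x_i)=\theta_is_i+\delta_ix_i$, which gives $s_i+x_i\le1$. (If $\gamma_i=0$, it gives $s_i=x_i=0$.)

Equation (3) is at rest exactly when

$$\phi_i(x_i-o_i)=(1-\phi_i)(1-o_i)(Lo)_i\quad\text{for all }i.\tag{6}$$

An equilibrium is *endemic* if $x\neq0$, and *consensus-endemic* if in addition $o=t\mathbf 1$ for some $t$. In the latter case (6) forces $x=t\mathbf 1$. Hence a consensus-endemic equilibrium exists if and only if

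$$b_iE_i(t,t)=\delta_i\quad\text{for all }i\in[n]\tag{7}$$

has a solution $t\in(0,1]$; compare [1, Proposition 2]. These are $n$ equations in one unknown, and they do not involve the social layer.

### C. Stability Analysis of the Disease-Free Equilibrium

Our estimates are tightest for communities whose vigilance is fast enough relative to the disease.

**Definition 1.** Community $i$ is *damped* if it satisfies (4) and there is a constant $\kappa_i\ge1$ such that $\delta_i+\kappa_ib_i\le1$ and

$$\kappa_i\big(\theta_i(u)+\gamma_i(u)-\delta_i-(\kappa_i-1)b_i\big)\ge\gamma_i(u)\quad\text{for all }u\in[0,1].$$

Under (4), this holds with $\kappa_i=1$ if $\delta_i\le\theta_i$. It holds with $\kappa_i=2$ if $\delta_i+b_i\le\theta_i+\gamma_i/2$ and $\delta_i+2b_i\le1$.

For every community, damped or not, define the functions $a_i=\min\{1,\theta_i+\gamma_i\}$, $\sigma_i=\gamma_i/a_i$, and

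$$c_i=\begin{cases}(\gamma_i+\delta_i)/a_i&\text{if }i\text{ is damped},\\ \min\{1,\ (\gamma_i+\delta_i)/a_i,\ (1-\delta_i)/b_i\}&\text{otherwise}.\end{cases}$$

Put $S_i(\xi,u)=\sigma_i(u)-c_i(u)\xi$. Note that $c_i>0$, and that $S_i=E_i$ if $i$ is damped.

**Definition 2 (Nonlinear reproduction number).** A pair $(x,o)\in[0,1]^n\times[0,1]^n$ is *feasible* if $x\ne0$ and $\|o\|\le\|x\|$. We define

$$R^\sharp=\sup_{(x,o)\text{ feasible}}\ \min_{i:\,x_i>0}\Big\{1-\delta_i+S_i(x_i,o_i)\frac{(Bx)_i}{x_i}\Big\}.\tag{8}$$

This is modelled on the Collatz–Wielandt formula for the spectral radius [12]. The constraint $\|o\|\le\|x\|$ and the term $-c_ix_i$ express the two effects described in the introduction. The number $R^\sharp$ does not depend on the social layer.

Let $\hat M=M\big((\max_{[0,1]}\sigma_i)_{i\in[n]}\big)$ and $\hat R=\rho(\hat M)$. Then $\hat R\ge R_o^V$, with equality if (4) holds for all $i$.

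**Proposition 1.** *We have $R^{\rm loc}\le R^\sharp\le\hat R$. If (4) holds for all $i$, no $\gamma_i$ vanishes identically, and $R^{\rm loc}<R_o^V$, then $R^\sharp<R_o^V$.*

*Proof.* Let $q\ge0$ be an eigenvector of $M(s^*)$ for $R^{\rm loc}$. Take $(x,o)=(\varepsilon q,0)$ in (8), let $\varepsilon\to0$, and use $\sigma_i(0)\ge s_i^*$. This gives the lower bound.

If $r$ is the minimum in (8) at a feasible pair, then

$$(1-\delta_i)x_i+S_i(x_i,o_i)(Bx)_i\ge rx_i\tag{9}$$

for all $i$, including those with $x_i=0$. Hence $\hat Mx\ge rx$, which gives the upper bound.

For the last claim, suppose that $R^\sharp=R_o^V=\hat R$. Choose a maximizing sequence with $\|x^l\|\to t$, $x^l/\|x^l\|\to q$ and $o^l\to o$. Divide (9) by $\|x^l\|$ and pass to the limit.

If $t=0$, then $o=0$ and $M(s^*)q\ge R_o^Vq$. This contradicts $R^{\rm loc}<R_o^V$.

If $t>0$, then $\hat Mq\ge\hat Rq+d$, where $d_i=t\,c_i(o_i)q_i(Bq)_i\ge0$. The matrix $\hat M$ is irreducible. Multiplying by its positive left eigenvector shows that $d=0$ and $\hat Mq=\hat Rq$. The second identity gives $q>0$ and hence $d>0$, a contradiction. ∎

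We now bound the dynamics by taking maxima over invariant sets, in the spirit of the fluctuation method [13]. Call a nonempty compact set $K\subseteq\Omega$ *invariant* if $T(K)=K$. Every point of such a set has a predecessor in it. Write

$$\bar x_i=\max_Kx_i,\qquad m=\|\bar x\|,\qquad\bar o=\max_K\|o\|.$$

The first lemma is a strong maximum principle for the opinions.

**Lemma 1.** *On every invariant set, $\bar o\le m$. If $\bar o=m>0$, then a consensus-endemic equilibrium exists.*

*Proof.* Choose $z(0)\in K$ and $j$ with $o_j(0)=\bar o$, and choose a backward orbit $z(k)\in K$, $k\le0$. By (3), $\bar o\le\phi_jm+(1-\phi_j)\bar o$. Thus $\bar o\le m$.

Suppose that $\bar o=m>0$. We have $m<1$, because

$$x_i^+\le(1-\delta_i)x_i+b_i(1-x_i)\le\max\{1-\delta_i,b_i\}.$$

Assume that $o_i(k+1)=m$ for some $i$ and some $k<0$. Then $x_i(k)$ and the bracket in (3) at time $k$ both equal $m$. From

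$$m=x_i(k)\le(1-\delta_i)x_i(k-1)+b_im$$

we get $x_i(k-1)>0$, and so $0<o_i(k)\le m<1$. Both weights in the bracket are therefore positive. It follows that $o_i(k)=m$, and that $o_l(k)=m$ whenever $w_{il}>0$.

Starting from $j$ and using the irreducibility of $W$, we obtain $o(k)=x(k)=m\mathbf 1$ for all $k\le-n$. Then (2) gives $s_i(k)=\delta_i/b_i$ for $k<-n$. Hence $z(k)$ is constant for $k<-n$, and its value is a consensus-endemic equilibrium. ∎

The second lemma accounts for the depletion of susceptibles.

**Lemma 2.** *For every invariant set there is $u\in[0,\bar o]^n$ such that*

$$\delta_i\bar x_i\le S_i(\bar x_i,u_i)(B\bar x)_i\quad\text{for all }i.\tag{10}$$

*Proof.* Fix $i$, put $\lambda=(B\bar x)_i\le b_i$, and drop the index $i$.

Suppose that $\kappa\ge0$ satisfies $\delta+\kappa b\le1$, and that $s+\kappa x\le C$ on $K$. Then (2) gives $x^+\le(1-\delta-\kappa\lambda)x+\lambda C$, where the coefficient of $x$ is nonnegative. Evaluating at a predecessor of a maximizer of $x$ yields

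$$\delta\bar x\le\lambda(C-\kappa\bar x).\tag{11}$$

*Damped communities.* Take $\kappa$ from Definition 1, and put $y=s+\kappa x$ and $d=a-(\kappa-1)\lambda$. Since $\kappa\ge1$, equations (1) and (2) give

$$y^+\le(1-d)s+\gamma+\big(\kappa(1-\delta)-\gamma\big)x=(1-d)y+\gamma+\big(\kappa(d-\delta)-\gamma\big)x.$$

By Definition 1, the coefficients of $y$ and $x$ on the right are nonnegative, and $d\ge\delta>0$. Let $\bar y=\max_Ky$, and let $u$ be the opinion of this community at a predecessor of a maximizer. With all rates evaluated at $u$, we obtain

$$d(\bar y-\kappa\bar x)\le\gamma-(\gamma+\kappa\delta)\bar x.$$

Together with (11) for $C=\bar y$, this gives $d\delta\bar x\le\lambda(\gamma-(\gamma+\kappa\delta)\bar x)$. Adding $(\kappa-1)\lambda\delta\bar x$ to both sides gives $a\delta\bar x\le\lambda(\gamma-(\gamma+\delta)\bar x)$, which is (10).

*Other communities.* Put $y=s+x$ and $c^0=\min\{1,(\gamma+\delta)/a\}$. Since $\theta\ge a-\gamma$,

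$$y^+=y+\gamma(1-y)-\theta s-\delta x\le(1-a)y+\gamma+(a-\gamma-\delta)x\le(1-a)y+\gamma+a(1-c^0)x.$$

Choosing $u$ as before, we obtain $\bar y\le\sigma(u)+(1-c^0(u))\bar x$.

If $\delta+b\le1$, then $c=c^0$, and (11) with $\kappa=1$ and $C=\bar y$ gives (10).

If $\delta+b>1$, then $\delta>\theta$ by Assumption 2. Hence $c^0=1$ and $c=(1-\delta)/b<1$. Thus $s+cx\le\bar y\le\sigma(u)$ on $K$, and (11) with $\kappa=c$ gives (10). ∎

**Lemma 3.** *Let $C\subseteq\Omega$ be nonempty and compact, with $T(C)\subseteq C$. Then $K=\bigcap_{k\ge0}T^k(C)$ is invariant. If $x=0$ on $K$, then $T^k\to z^*$ uniformly on $C$.*

*Proof.* The sets $T^k(C)$ are compact and nested. Hence $K$ is nonempty and compact, $T(K)\subseteq K$, and every neighbourhood of $K$ contains $T^k(C)$ for large $k$. For $z\in K$, the sets $T^{-1}(z)\cap T^k(C)$ are nonempty, compact and nested. So $z$ has a predecessor in $K$.

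If $x=0$ on $K$, then $o=0$ on $K$ by Lemma 1. On $K$ we then have

$$s_i^+-s_i^*=(1-\theta_i(0)-\gamma_i(0))(s_i-s_i^*).$$

The factor lies in $(-1,1)$ by Assumption 2. Invariance therefore forces $K=\{z^*\}$. ∎

We can now prove the main result. It requires neither (4) nor damping.

**Theorem 1.** *If $R^\sharp\le1$ and (7) has no solution in $(0,1]$, then $z^*$ is GAS for every social layer, and the convergence is uniform in the initial state. Both hypotheses hold if $R^\sharp<1$, and also if $\hat R\le1$.*

*Proof.* Let $K=\bigcap_kT^k(\Omega)$, and suppose that $m>0$. Lemma 1 gives $\bar o<m$. Take $u$ from Lemma 2, and choose $\alpha\in(0,1)$ with $\alpha m\ge\bar o$. Then $(\alpha\bar x,u)$ is feasible.

If $\bar x_i>0$, then $(B\bar x)_i>0$ by (10). Since $c_i>0$,

$$S_i(\alpha\bar x_i,u_i)\frac{(B\bar x)_i}{\bar x_i}>S_i(\bar x_i,u_i)\frac{(B\bar x)_i}{\bar x_i}\ge\delta_i.\tag{12}$$

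Hence $R^\sharp>1$, a contradiction.

So $x=0$ on $K$, and Lemma 3 gives $T^k\to z^*$ uniformly on $\Omega$. Lyapunov stability follows from this uniform convergence and the continuity of finitely many iterates of $T$ at the fixed point $z^*$.

For the last claim, suppose that (7) has a solution $t\in(0,1]$. Apply Lemma 2 to the corresponding equilibrium. It gives $u\in[0,t]^n$ with

$$\delta_i\le b_iS_i(t,u_i)<b_i\max_{[0,1]}\sigma_i\quad\text{for all }i.$$

The first inequality gives $R^\sharp\ge1$. The two together give $\hat M\mathbf 1>\mathbf 1$, so $\hat R>1$. Since $R^\sharp\le\hat R$, the claim follows. ∎

Under (4) we have $\hat R=R_o^V$. Theorem 1 then contains [1, Theorem 1], including the critical case $R_o^V=1$.

### D. Endemic Equilibria and Exactness of the Threshold

To prove converse statements, we first solve (5) with the opinions frozen. The argument uses monotonicity and concavity, as is classical for SIS models [2]. With the rates evaluated at $o_i$, define

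$$H_i(x,o)=\frac{\gamma_i\,(Bx)_i}{\delta_i(\gamma_i+\theta_i)+(\gamma_i+\delta_i)(Bx)_i}.$$

The quantities $H_i(x,o)-x_i$ and $E_i(x_i,o_i)(Bx)_i-\delta_ix_i$ have the same sign. The function $H_i$ is nondecreasing in $x$ and in the value of $\gamma_i$, and nonincreasing in the value of $\theta_i$. It is bounded by $m_0=1/(1+\min_j\delta_j)<1$.

**Lemma 4.** *For each $o\in[0,1]^n$, the map $H(\cdot,o)$ has a fixed point $\chi(o)\in[0,m_0]^n$ such that $x\le\chi(o)$ whenever $0\le x\le H(x,o)$. The map $\chi$ is continuous.*

*Proof.* The iterates of $H(\cdot,o)$ starting from $\mathbf 1$ decrease, and they dominate every such $x$. Let $\chi(o)$ be their limit.

Let $o^l\to o$. Every limit point of $\chi(o^l)$ is a fixed point of $H(\cdot,o)$, so it is at most $\chi(o)$. Conversely, let $\alpha\in(0,1)$. Then $H_i(\alpha\chi(o),o)>\alpha\chi_i(o)$ whenever $\chi_i(o)>0$. Thus $\alpha\chi(o)\le H(\alpha\chi(o),o^l)$ for large $l$, and so $\chi(o^l)\ge\alpha\chi(o)$. Letting $\alpha\to1$ proves continuity. ∎

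The next result turns an equilibrium with frozen opinions into one of the coupled system, for any prescribed influence matrix.

**Proposition 2.** *Suppose that $\|\chi(u\mathbf 1)\|>u$ for some $u\in[0,1]$. Then for every $W$ there is a $\Phi$ for which an endemic equilibrium exists.*

*Proof.* By continuity we may assume $u>0$. Choose $p>0$ with $p^\top\mathbf 1=1$ and $p^\top\chi(u\mathbf 1)>u$. Choose $u'\in(m_0,1)$, so that $u<u'$.

Let $\pi>0$ satisfy $\pi^\top W=\pi^\top$ and $\pi^\top\mathbf 1=1$. The kernel of $L$ is spanned by $\mathbf 1$, so $Z=(L+\mathbf 1\pi^\top)^{-1}$ exists. For $o\in(0,1)^n$, put

$$g_i(o)=\frac{p_i\,(\chi_i(o)-o_i)}{\pi_i\,(1-o_i)}.$$

Then $\pi^\top g(\tau\mathbf 1)=(p^\top\chi(\tau\mathbf 1)-\tau)/(1-\tau)$, which is positive at $\tau=u$ and negative at $\tau=u'$. Choose $0<\eta<\min\{u,1-u'\}$ so small that

$$\pi^\top g(u\mathbf 1+e)>0>\pi^\top g(u'\mathbf 1+e)\quad\text{whenever }\|e\|\le\eta.\tag{13}$$

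Let $\Pi$ be the projection of $\mathbb R$ onto $[u,u']$. For small $\varepsilon>0$, the continuous map

$$(\tau,e)\mapsto\Big(\Pi\big(\tau+\pi^\top g(\tau\mathbf 1+e)\big),\ \varepsilon Zg(\tau\mathbf 1+e)\Big)$$

sends $[u,u']\times[-\eta,\eta]^n$ into itself. By Brouwer's theorem it has a fixed point $(\tau,e)$. Put $o=\tau\mathbf 1+e$.

By (13), $\tau$ is not an endpoint of $[u,u']$, so $\pi^\top g(o)=0$. Multiplying $(L+\mathbf 1\pi^\top)e=\varepsilon g(o)$ by $\pi^\top$ gives $\pi^\top e=0$. Hence $Lo=\varepsilon g(o)$.

Define $\phi_i\in(0,1)$ by $\phi_i/(1-\phi_i)=\varepsilon p_i/\pi_i$. Then $x=\chi(o)$ and $o$ satisfy (5) and (6). Finally, $x\ne0$, since otherwise $g(o)<0$. ∎

**Definition 3.** The responses are *aligned* if, for every $t\in[0,1]$, a single opinion $u\in[0,t]$ minimizes every $\theta_i$ and maximizes every $\gamma_i$ on $[0,t]$.

For example, let $h$ be any continuous function, interpreted as the willingness to act at a given opinion. The responses are aligned if each $\theta_i$ is a nondecreasing function of $h$ and each $\gamma_i$ is a nonincreasing function of $h$. These functions may differ between communities, and $h$ need not be monotone.

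**Theorem 2.** *Suppose that all communities are damped and the responses are aligned. For any fixed $W$, the following are equivalent:*

1. *$R^\sharp\le1$, and (7) has no solution in $(0,1]$.*
2. *The healthy state is GAS for every $\Phi$.*
3. *There is no endemic equilibrium for any $\Phi$.*

*Moreover, $R^\sharp\le1$ if and only if $\|\chi(u\mathbf 1)\|\le u$ for all $u\in[0,1]$.*

*Proof.* We begin with the last statement, recalling that $S_i=E_i$. If $\|\chi(u\mathbf 1)\|>u$, then the scaling argument (12), applied to the pair $(\chi(u\mathbf 1),u\mathbf 1)$, gives $R^\sharp>1$.

Conversely, let $R^\sharp>1$. Then some feasible pair satisfies $x_i<H_i(x,o)$ whenever $x_i>0$. Take $u$ from Definition 3 with $t=\|x\|$. Then $x\le H(x,o)\le H(x,u\mathbf 1)$, so $x\le\chi(u\mathbf 1)$. Whenever $x_i>0$, it follows that

$$\chi_i(u\mathbf 1)\ge H_i(x,u\mathbf 1)>x_i.$$

Hence $\|\chi(u\mathbf 1)\|>\|x\|\ge u$.

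Now 1 implies 2 by Theorem 1, and 2 clearly implies 3. If 1 fails, then either (7) or Proposition 2 provides an endemic equilibrium for some $\Phi$. Thus 3 implies 1. ∎

In this class, no criterion that is independent of $\Phi$ can improve on Theorem 1, even if it uses $W$. The last statement of Theorem 2 also reduces the test $R^\sharp\le1$ to a one-parameter family of monotone iterations.

**Remark 1.** Alignment is unnecessary if the reporting of prevalence is also uncertain. Replace $x_i$ in (3) by $(Px)_i$, where $P\ge0$ and $P\mathbf 1\le\mathbf 1$. The bound $\bar o\le m$ and Lemmas 2 and 3 keep their proofs. If $m>0$, then (10) gives $R^\sharp\ge1$. So $R^\sharp<1$ implies GAS for all $(W,\Phi,P)$.

Conversely, suppose that all communities are damped and $R^\sharp>1$. As in the last proof, $\chi_j(o)>\|o\|$ for some $j$ and $o$, and by continuity we may take $o>0$. For any $W$ and for $\phi_i$ close to one, the numbers

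$$r_i=o_i+(\phi_i^{-1}-1)(1-o_i)(Lo)_i$$

lie in $(0,\chi_j(o))$. Let $P$ have $j$-th column $r/\chi_j(o)$ and all other entries zero. Then $x=\chi(o)$ and $o$ give an endemic equilibrium.

When $R^{\rm loc}>1$, the choice of social layer no longer matters. The persistence argument below is of a standard type [13].

**Proposition 3.** *If $R^{\rm loc}>1$, then an endemic equilibrium exists for every social layer. If also $\gamma_i(0)>0$ for all $i$, then for each social layer there is $\eta_0>0$ such that $\liminf_k\|x(k)\|\ge\eta_0$ whenever $x(0)\ne0$.*

*Proof.* Let $q\ge0$ be an eigenvector of $M(s^*)$ for $R^{\rm loc}$. For small $\varepsilon>0$ we have $\varepsilon q\le H(\varepsilon q,0)$, so $\chi(0)\ne0$.

Substituting $x=\chi(o)$ into (3) gives a continuous map of $[0,1]^n$ into itself, which has a fixed point $o$. If $\chi(o)=0$, then $\|o\|\le(1-\min_i\phi_i)\|o\|$. This gives $o=0$, contradicting $\chi(0)\neq0$. Hence the resulting equilibrium is endemic.

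For the second claim, $M(s^*)$ is irreducible. Let $p>0$ be its left eigenvector for $R^{\rm loc}$, and put $V(k)=p^\top x(k)$. Choose $\alpha\in(0,1)$ with $r=\alpha R^{\rm loc}>1$.

Apply Lemma 3 to $C=\{z\in\Omega:x=0\}$. By that lemma and uniform continuity, there are $N$ and $\eta>0$ such that $V(k)\le\eta$ implies $s(k+N)\ge\alpha s^*$. In that case $V(k+N+1)\ge rV(k+N)$. At all times we also have $V(k+1)\ge dV(k)$, where $d=1-\max_i\delta_i>0$.

If $V(0)>0$, then $V$ must therefore exceed $\eta$ at some time. In each later excursion into $(0,\eta]$, it can decrease only in the first $N+1$ steps. So $V$ stays at least $\eta d^{N+1}$ from then on. ∎

In two cases we obtain the exact threshold for each individual social layer. The first is the SIV counterpart of the SIS result in [8].

**Corollary 1.** *Fix any social layer.*

1. *Suppose that $\sigma_i(u)\le s_i^*$ for all $i$ and $u$. This holds, for instance, if each $\theta_i$ is nondecreasing, each $\gamma_i$ is nonincreasing, and $\theta_i(0)+\gamma_i(0)\le1$. Then $R^{\rm loc}=R^\sharp=R_o^V$, and $z^*$ is GAS if and only if this number is at most one.*
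2. *Suppose that the communities are damped and share the same $\delta$, $b$, $\theta$ and $\gamma$. Then $z^*$ is GAS if and only if $bE(t,t)<\delta$ for all $t\in(0,1]$.*

*Proof.* In case 1 we have $\hat R=R^{\rm loc}$, so Theorem 1 and Propositions 1 and 3 give the claim. For the stated instance, $\sigma_i=\max\{\gamma_i,1-\psi_i\}$ is nonincreasing and $\sigma_i(0)=s_i^*$.

In case 2, suppose first that the inequality fails at some $t$. Since $E(1,1)<0$, equation (7) then has a solution in $(0,1]$, and $z^*$ is not GAS.

If the inequality holds, then (7) has no such solution. Given a feasible pair, choose $i$ with $x_i=\|x\|$. Then $(Bx)_i/x_i\le b$ and $E(x_i,o_i)\le E(o_i,o_i)\le\delta/b$, where continuity covers $o_i=0$. Hence $R^\sharp\le1$, and Theorem 1 applies. ∎

## IV. Examples

### A. A Larger Extinction Region

Take any $n$, any social layer, and any irreducible $B$ with all row sums equal to $b\le1/2$. For $0<\varepsilon<1/2$, let every community have

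$$\delta=\frac\varepsilon4,\qquad\gamma(u)=\frac{\varepsilon}{2(1-u+2\varepsilon u)},\qquad\theta(u)=\frac12-\gamma(u).$$

The communities are damped, because $\theta\ge1/4\ge\delta$. For $t>0$,

$$E(t,t)=2\gamma(t)(1-t)-2\delta t<\varepsilon=E(0,0).$$

By Corollary 1, $z^*$ is GAS exactly when $b\le1/4$. In contrast, $R_o^V\le1$ requires $b\le\varepsilon/2$. The ratio of these two bounds is unbounded as $\varepsilon\to0$.

### B. Coexisting Stable Equilibria

On the same networks, take

$$\delta=\frac1{20},\qquad\gamma(u)=\frac{1+5u}{20},\qquad\theta(u)=\frac{9-5u}{20}.$$

The communities are damped, and $E(t,t)=(1+3t-5t^2)/10$ has maximum $29/200$ at $t=3/10$. Corollary 1 and the definitions give the following ranges.

| Property | Range of $b$ |
|---|---|
| $R_o^V\le1$ | $b\le1/12$ |
| $z^*$ is GAS | $b<10/29$ |
| $R^{\rm loc}<1$ | $b<1/2$ |

Now let $b=2/5$. In the variables $(x,o,s)$, the Jacobian at $z^*$ is block triangular. Its diagonal blocks are $\frac{19}{20}I+\frac1{10}B$, $(I-\Phi)W$ and $\frac12I$, and each has spectral radius below one.

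There is also an endemic equilibrium with $x=o=\frac12\mathbf 1$ and $s=\frac18\mathbf 1$. In the variables $(x,s+x,o)$, its Jacobian is the nonnegative matrix

$$J=\begin{bmatrix}\frac34I+\frac18B&\frac15I&0\\ \frac{11}{40}I&\frac12I&\frac18I\\ \Phi&0&\frac12(I-\Phi)(I+W)\end{bmatrix}.$$

The vector $q=(\mathbf 1,\frac9{10}\mathbf 1,\frac{11}{10}\mathbf 1)$ satisfies $Jq<q$, so $\rho(J)<1$. Both equilibria are therefore locally exponentially stable, for every social layer. This answers the coexistence question raised at the end of [1, Section III].

### C. A Persistent Epidemic with $R_o^V<1$

Condition (4) is not assumed in [1], but the theorem stated there needs some such restriction. In [1, Eq. (14)], the sign-indefinite error $e^V$ of the preceding line is replaced by the nonnegative vigilant fraction. The next result shows that the conclusion itself can fail.

**Proposition 4.** *There is a system with $n=2$, satisfying Assumptions 1 and 2, with constant $\theta_i$ and nonincreasing $\gamma_i$, that has $R_o^V<1$ and an orbit of period two on which $x>0$.*

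*Proof.* Let $\beta_{12}=\beta_{21}=1/10$, $\beta_{11}=\beta_{22}=0$, $\theta_i\equiv9/10$, $\delta_1=1/200$ and $\delta_2=3/5$. With time taken modulo two, set

$$x(0)=\varepsilon(452,25),\quad s(0)=\Big(\frac{13}{125},\frac{100}{113}\Big),\qquad x(1)=\varepsilon(450,50),\quad s(1)=\Big(\frac{17}{20},\frac19\Big).$$

Equation (2) holds for every $\varepsilon$, because

$$449.74+0.26=450,\quad10+40=50,\quad447.75+4.25=452,\quad20+5=25.$$

Equation (1) holds if $\gamma_i(o_i(k))$ equals

$$g_i(k)=\frac{s_i(k+1)-\big(\frac1{10}-(Bx(k))_i\big)s_i(k)}{1-s_i(k)-x_i(k)}.$$

As $\varepsilon\to0$, the limits of $g_1(0),g_1(1),g_2(0),g_2(1)$ are, to three decimals, $0.937$, $0.127$, $0.197$ and $0.983$. Fix $\varepsilon>0$ so small that $s(k)+x(k)<\mathbf 1$ and

$$1>g_1(0)>g_1(1)>0,\qquad1>g_2(1)>g_2(0)>0.$$

Take any irreducible stochastic $W$, and take $\phi_i\in(1-\varepsilon,1)$. Brouwer's theorem, applied to two steps of (3) with the input $x(k)$, gives a two-periodic solution $o(k)$. It satisfies $|o_i(k+1)-x_i(k)|<\varepsilon$, and hence

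$$0<o_1(0)<o_1(1),\qquad0<o_2(1)<o_2(0).$$

We can therefore choose continuous nonincreasing functions $\gamma_i:[0,1]\to(0,1]$ with $\gamma_i(0)=1$ and $\gamma_i(o_i(k))=g_i(k)$. Then $(s(k),x(k),o(k))$ is an orbit of (1)–(3).

Finally, $1-\min\psi_i=10/19$, so

$$R_o^V=\rho\begin{bmatrix}199/200&1/19\\1/19&2/5\end{bmatrix}.$$

This is less than one, because $1/19^2<\delta_1\delta_2=3/1000$. ∎

In this example the responses are aligned. There is no endemic equilibrium for any $\Phi$, since (5) and $E_i(x_i,o_i)\le1-\min\psi_i$ would give $R_o^V\ge1$. Hence the damping hypothesis cannot simply be deleted from Theorem 2.

## V. Conclusion

We have replaced the worst-case spectral radius of [1] by a nonlinear reproduction number that ties opinions to prevalence and accounts for the depletion of susceptibles. Under (4), the resulting theorem contains the earlier criterion and can extend it by an arbitrary factor. Without (4), it supplies a valid criterion where the earlier one can fail. For damped networks with aligned responses, it describes exactly when the healthy state is globally stable for all prevalence weights.

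We do not claim necessity outside the settings of Theorem 2, Remark 1 and Corollary 1. The exact threshold for general undamped communities remains open, as does the threshold for one prescribed social layer on a general heterogeneous network.

## References

[1] Q. Xu and H. Ishii, "On a discrete-time networked SIV epidemic model with polar opinion dynamics," arXiv:2401.04556, 2024. Statements and numbering refer to the arXiv version.

[2] A. Lajmanovich and J. A. Yorke, "A deterministic model for gonorrhea in a nonhomogeneous population," *Math. Biosci.*, vol. 28, pp. 221–236, 1976.

[3] P. E. Paré, J. Liu, C. L. Beck, B. E. Kirwan, and T. Başar, "Analysis, identification, and validation of discrete-time epidemic processes," arXiv:1710.11149, 2017.

[4] C. Nowzari, M. Ogura, V. M. Preciado, and G. J. Pappas, "A general class of spreading processes with non-Markovian dynamics," in *Proc. IEEE Conf. Decision and Control*, 2015.

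[5] G. Gatti and G. Como, "On the dynamic behavior of the network SIRS epidemic model," arXiv:2604.21065, 2026.

[6] B. She, J. Liu, S. Sundaram, and P. E. Paré, "On a network SIS epidemic model with cooperative and antagonistic opinion dynamics," arXiv:2102.12834, 2021.

[7] M. Alutto, Q. Xu, F. Dabbene, H. Ishii, and C. Ravazzi, "Model predictive control for coupled adoption-opinion dynamics," arXiv:2601.16722, 2026.

[8] Q. Xu, T. Masada, and H. Ishii, "Stability analysis and intervention strategies on a coupled SIS epidemic model with polar opinion dynamics," arXiv:2503.01285, 2025.

[9] S. Samadi, J. I. Caiza, S. Gracy, and P. E. Paré, "A networked SIS epidemic–opinion model with higher-order interactions," arXiv:2608.31032, 2026.

[10] V. Amelkin, F. Bullo, and A. K. Singh, "Polar opinion dynamics in social networks," *IEEE Trans. Autom. Control*, vol. 62, no. 11, pp. 5650–5665, 2017.

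[11] K. Witte, "Putting the fear back into fear appeals: The extended parallel process model," *Communication Monographs*, vol. 59, pp. 329–349, 1992.

[12] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.

[13] H. L. Smith and H. R. Thieme, *Dynamical Systems and Population Persistence*. American Mathematical Society, 2011.
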